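\documentclass{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Short Proofs for Pavlov Dynamics\\ under Adversarial Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let agents on the vertices of a finite graph play Prisoner's Dilemma with
their neighbors, using the win-stay lose-shift rule. Istrate, Marathe and
Ravi proved that, if no vertex is isolated and the agents take turns in any
fixed cyclic order, each picking a random neighbor, then with probability~1
everybody eventually cooperates.

We give a proof of this theorem that needs no algebra. Two observations about
the agents that defect infinitely often replace the matrix powers and iterated
finite differences of the original. We also give short proofs of the
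companion results of the same authors:
\begin{itemize}
\item On a connected graph with at least two edges, a 2-fair scheduler that
picks both players can prevent cooperation from some initial state. A fixed
cyclic order of the edges suffices if the graph has a cycle of length at least
four, has an even number of edges, or is a tree with $4k$ vertices.
\item If $np-\log n\to\infty$, then with high probability $G(n,p)$ is a graph
on which no boundedly fair scheduler that picks only one player can prevent
cooperation, even adaptively.
\end{itemize}
\end{abstract}

\section{Introduction}

A model of interacting agents has to say who moves when, and its predictions
may depend on the answer. Istrate, Marathe and Ravi \cite{IMR08,IMR12}
proposed to test such predictions by handing the schedule to an adversary.
Their case study is the win-stay lose-shift, or Pavlov, dynamics on a graph.
Their main theorem \cite[Theorem~6]{IMR08} says that an adversary gains
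nothing by fixing the cyclic order in which agents move: if partners are
chosen at random and no agent is isolated, cooperation emerges with
probability~1.

Why does this need an argument? A game repeated twice in a row makes both
players cooperate, so the graphs with a perfect matching are easy. On a star,
however, the leaves have no choice of partner and keep passing defection to
one another through the center. All the steering has to be done by the center,
which gets one turn in each round.

The purpose of this paper is to show that this difficulty can be resolved
without computing the evolution of the system. Let the center {\em play the
first leaf that agrees with it}. If some leaf defects infinitely often, so do
all later leaves, and therefore the center defects at infinitely many of its
own turns. But then the center permanently converts the first such leaf, a
contradiction. Section~\ref{sec:node} gives the complete proof, for all graphs
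without isolated vertices. It uses only the definitions.

The theorem is accompanied in \cite{IMR08} by results on two stronger
adversaries, one choosing both players and one reacting to the state of the
system. We reprove these in Sections~\ref{sec:edge} and~\ref{sec:adaptive}.
The three sections can be read independently.

\section{Preliminaries}

Throughout, $G=(V,E)$ is a finite simple graph with $n$ vertices and $m$
edges. A {\bf star} is a graph $K_{1,k}$ with $k\geq 1$. It has a center and
$k$ leaves; for $k=1$ we designate either vertex as the center. A {\bf cover}
of $G$ is a spanning subgraph without isolated vertices. A {\bf trail} is a
walk that repeats no edge.

\subsection{The model}

A {\em configuration} gives every vertex $v$ a label $x(v)\in{\bf Z}_2$, where
0 stands for cooperation and 1 for defection. In one step an edge $uv$ is
{\em played}: both $x(u)$ and $x(v)$ are replaced by $x(u)+x(v)$, and the other
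labels are kept. Thus
\[
00\to 00,\qquad 11\to 00,\qquad 01\to 11,\qquad 10\to 11.
\]
The all-zero configuration $\zero$ is never left. A run {\em self-stabilizes}
if it reaches $\zero$.

\subsection{The base case}

Playing an edge twice in succession sets both its ends to 0. So if $G$ has no
isolated vertex, $\zero$ is reachable from every configuration, and playing
independent uniformly random edges reaches it with probability~1. The question
is how much of this survives under an adversary.

\subsection{Schedulers}

\begin{itemize}
\item An {\em edge-scheduler} names the edge to be played at each step.
\item A {\em node-scheduler} names a vertex, which then has its {\em turn}: it
plays a neighbor chosen uniformly at random, with fresh randomness.
\end{itemize}
A scheduler is {\em adaptive} if its choices may depend on the run so far.

\subsection{Summary of results}

All four theorems below are due to \cite{IMR08}, and we prove them under the
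hypotheses stated there. Our contribution lies in the proofs.

\begin{itemize}
\item {\em The main theorem} (Theorem~\ref{thm:node}). The original proof
grows a block of cooperating leaves in a star. To show that the block keeps
growing, it expresses the powers of a triangular matrix by binomial
coefficients and takes finite differences of all orders. We omit all of this,
and get a contradiction directly from the first leaf that defects infinitely
often. A minimal cover replaces the recursive decomposition of a spanning
tree.\footnote{This also avoids a small problem: that decomposition can leave
a single vertex over, as it does on a path with three vertices rooted at an
end.}
\item {\em Edge-schedulers} (Theorems~\ref{thm:two} and~\ref{thm:edge}). For
graphs with a cycle of length at least four, the original proof classifies
the minimal induced subgraphs with this property, orders the edges of each,
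and extends the order to $G$.\footnote{The extension step takes triangles to
be the only increasing cycles with edges both inside and outside the subgraph.
This can fail for a 4-cycle inside $K_{2,3}$. Our proof does not use that
step.} We work in $G$ itself and exchange two consecutive edges of the
schedule.
\item {\em Adaptive node-schedulers} (Theorem~\ref{thm:random}). For odd $n$,
the original proof builds a path on seven vertices whose complement has a
perfect matching, by excluding small configurations from the random graph. We
only need perfect matchings of $G-u$ and $G-v$ for two fixed vertices $u,v$
of degree at least seven.
\end{itemize}

\subsection{Related work}

Pavlov dynamics on graphs was studied experimentally by Kittock \cite{Kit95}.
Its convergence time under random scheduling was analyzed by Dyer et al.\
\cite{DGG02} on cycles and complete graphs, and by Mossel and Roch \cite{MR07}
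on trees.

The closest work is \cite{IMR08}, together with the journal article
\cite{IMR12}. Our comparisons and theorem numbers refer to the former; we have
not had access to the full text of the latter. We know of no other proofs of
these theorems.

Several ideas below come from \cite{IMR08}. In the main theorem these are the
reduction to disjoint stars and the move in which a defecting center plays the
first defecting leaf. Our rule is a uniform way to state their strategy, and
what is new is its analysis. For edge-schedulers we keep their argument about
consecutive adjacent edges, their nilpotence criterion, the comparison of
traces, and their computation for trees. For adaptive schedulers we keep their
idea of playing along matchings in two successive phases.

Exhibiting favorable outcomes of the random choices in order to prove
convergence is the method of scheduler-luck games of Dolev, Israeli and Moran
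\cite{DIM95}. That a minimal cover consists of stars is a standard fact about
edge covers.

\section{Fairness}

A scheduler chooses among items, which are either the edges or the vertices.

\begin{definition}
A scheduler is {\em $b$-fair} if in every run it chooses each item infinitely
often, and between successive choices of one item it chooses each other item
at most $b$ times. It is {\em boundedly fair} if it is $b$-fair for some $b$.
\end{definition}

As in \cite{IMR08}, we identify the 1-fair schedulers with those that repeat
one permutation of the items forever. One pass through the permutation is a
{\em round}. Under a $b$-fair node-scheduler, once all vertices have had a
turn, each vertex has a turn in every window of $b(n-1)+1$ consecutive steps.

\section{Edge-schedulers}\label{sec:edge}

\begin{theorem}[{\cite[Theorem~3]{IMR08}}]\label{thm:two}
Let $G$ be connected with $m\geq 2$. Some 2-fair edge-scheduler prevents
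self-stabilization from some initial configuration.
\end{theorem}

\begin{proof}
Double every edge and take an Euler circuit. Read it as a cyclic sequence of
edges of $G$, and merge consecutive copies of the same edge. Every edge occurs
once or twice, so repeating the sequence is 2-fair. Consecutive edges share
exactly one vertex.

Start with a single 1. Playing $e$ turns a nonzero configuration into $\zero$
only if the vertices labeled 1 are exactly the two ends of $e$. This is false
at the first step. It is false at every later step too, since the previous
step gave equal labels to an end of $e$ and a vertex outside $e$. \qed
\end{proof}

\begin{theorem}[{\cite[Theorem~4]{IMR08}}]\label{thm:edge}
Let $G$ be connected with $m\geq 2$, and suppose that
\begin{itemize}
\item[(a)] $G$ has a cycle of length at least four, or
\item[(b)] $G$ has no such cycle and $m$ is even, or
\item[(c)] $G$ is a tree and $4$ divides $n$.
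\end{itemize}
Then some 1-fair edge-scheduler prevents self-stabilization from some initial
configuration.
\end{theorem}

\begin{proof}
We work over ${\bf Z}_2$ and write configurations as row vectors. Let
$\Delta_{xy}$ be the matrix whose only nonzero entry is at $(x,y)$. Playing
$xy$ multiplies the configuration by $A_{xy}=I+\Delta_{xy}+\Delta_{yx}$, so a
round in the order $e_1,\dots,e_m$ multiplies it by $M=A_{e_1}\cdots A_{e_m}$.
Expanding the product shows that $M(x,y)$ is the parity of the number of
{\em increasing} trails from $x$ to $y$, that is, trails whose edges appear in
the given order. The empty trail counts when $x=y$.

If every configuration reaches $\zero$, then $M$ is nilpotent and has
characteristic polynomial $\lambda^n$. It therefore suffices to find an order
for which the trace of $M$, or the sum of its principal $2\times 2$ minors,
is~1.

\medskip\noindent
{\bf Case (a).} Write a longest cycle as $v,u,q_1,\dots,q_r,w,v$, where
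$r\geq1$. Order the edges of $G'=G-\{uv,vw\}$, let $N$ be the matrix of this
order, and put $uv$ and $vw$ in front in the two possible ways. Since
$A_{uv}A_{vw}+A_{vw}A_{uv}=\Delta_{uw}+\Delta_{wu}$,
\[
\tr(A_{uv}A_{vw}N)+\tr(A_{vw}A_{uv}N)=N(u,w)+N(w,u).
\]
So we need an order of $G'$ for which the right side is 1. For
$1\leq s\leq r$, list the edges of $G'$ in four groups:
\begin{enumerate}
\item all edges that are not in the next three groups;
\item the edges of the path $u,q_1,\dots,q_s$, in this order;
\item the edges at $w$, with $uw$ last if it is present;
\item the remaining edges at $u$.
\end{enumerate}
No edge of group (i) meets $u$ or $w$, so no increasing trail starting at $u$
or $w$ uses that group. The one-edge trail $uw$, if present, counts once in
each direction and cancels. Consider the other trails.

A trail from $w$ to $u$ must leave $w$ in group (iii) and enter $u$ in
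group (iv). It is thus $w,y,u$, where $y\neq q_1$ belongs to the set $D$ of
common neighbors of $u$ and $w$ in $G'$. A trail from $u$ to $w$ ends in
group (iii). It cannot first return to $u$, because $uq_1$ and $uw$ are the
only edges at $u$ before group (iv), and the latter comes last. It is thus
$u,q_1,\dots,q_j,w$ with $j\leq s$. Hence $N(u,w)+N(w,u)$ is the parity of
\[
d_s=|D\setminus\{q_1\}|+|\{j\leq s: q_jw\in E\}|.
\]

If $r\geq 2$, then $d_r=d_{r-1}+1$, so one of these numbers is odd. If $r=1$,
then $d_1=1$ unless $u$ and $w$ have a common neighbor $z$ off the cycle.
Rotating the cycle, we are also done unless $v$ and $q_1$ have a common
neighbor $y$ off the cycle. But if both exist there is a longer cycle, namely
$u,z,w,v,y,q_1,u$ when $y\neq z$ and $u,z,v,w,q_1,u$ when $y=z$.

\medskip\noindent
{\bf Case (b).} All cycles are triangles, and no two of them share an edge.
Let there be $t$ triangles. Deleting one edge from each leaves a spanning
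tree, so $m=n-1+t$. Root this tree. In each triangle pick a tree edge, and
call its end farther from the root the {\em base} of the triangle. Different
triangles have different bases. Order $E$ so that each triangle $zxy$ with
base $z$ appears as three consecutive edges $zx,xy,yz$.

The edges of a nonempty closed trail form a union of triangles. If the trail
is increasing, it goes around these one after another, each from base to base.
As the bases differ, it consists of one triangle. Conversely, each triangle
gives one such trail. Thus $\tr M=n+t=m+1=1$ in ${\bf Z}_2$.

\medskip\noindent
{\bf Case (c).} Take any order. Trails in a tree are paths, so $M(x,x)=1$. For
$x\neq y$, the path between them is increasing in both directions exactly
when it is one edge. The principal minor on $\{x,y\}$ is therefore 1 exactly
when $x$ and $y$ are nonadjacent. There are $(n-1)(n-2)/2$ such pairs, an odd
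number when $4$ divides $n$. \qed
\end{proof}

\section{Nonadaptive node-schedulers}\label{sec:node}

We come to the main theorem.

\begin{theorem}[{\cite[Theorem~6]{IMR08}}]\label{thm:node}
Let $G$ have no isolated vertex. Under every 1-fair node-scheduler, and from
every initial configuration, the system reaches $\zero$ with probability~1.
\end{theorem}

\begin{proof}
The configurations at the ends of rounds form a finite Markov chain in which
$\zero$ is absorbing, and every finite sequence of partner choices has
positive probability. So it suffices to show that, from every configuration,
{\em some} choice of partners leads to $\zero$.

Take a cover of $G$ with as few edges as possible. Each of its edges has an
end of degree one in the cover, since otherwise it could be removed. Its
components are therefore stars. We choose all partners within these stars,
which then do not affect one another. Consider one of them, with center $c$,
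and number its leaves so that the turns come in the cyclic order
$c,\ell_1,\dots,\ell_k$. The leaves play $c$, and
\begin{center}
\em $c$ plays the first leaf whose label equals its own.
\end{center}
At its very first turn $c$ may play any leaf. At every later turn the rule
applies, because $c$ has just played $\ell_k$ and agrees with it. Each of these
turns sets both $c$ and its partner to 0.

Follow the rule forever, and call a leaf {\em active} if it has label 1
infinitely often. Discard an initial part of the run, including the first turn
of $c$, so that the other leaves are always 0. Suppose that there is an active
leaf, and let $\ell_i$ be the first one.

\begin{enumerate}
\item {\em The center begins infinitely many of its turns with label 1.}
Turns of $c$ create no 1, so an active leaf $\ell_j$ ends infinitely many of
its own turns with label 1. At these moments $c$ has label 1 as well. If
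$j<k$, the next game in the star flips the label of $\ell_{j+1}$, so
$\ell_{j+1}$ is active too. Hence $\ell_k$ is active, and its turn is followed
by that of $c$.

\item {\em Once $\ell_i$ has label 0, it keeps it.} The center is 0 after its
own turn and stays 0 while it plays the inactive leaves
$\ell_1,\dots,\ell_{i-1}$. So the turn of $\ell_i$ does not change the label
of $\ell_i$, and a turn of $c$ can only set it to 0.
\end{enumerate}

By (i), $c$ begins some turn with label 1. Then either $\ell_i$ is 0 already,
or it is the first leaf that agrees with $c$ and becomes 0. By (ii) it is 0
forever after, a contradiction.

So no leaf is active. Eventually all the leaves are permanently 0, and so is
$c$ after its next turn. This happens in every star, and the run reaches
$\zero$. \qed
\end{proof}

\section{Adaptive node-schedulers}\label{sec:adaptive}

Theorem~\ref{thm:node} does not extend to all boundedly fair schedulers
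\cite[Theorem~7]{IMR08}. Call $G$ {\em good} if the system reaches $\zero$
with probability~1 from every configuration and under every boundedly fair
node-scheduler, adaptive or not.

\begin{theorem}[{\cite[Theorem~8]{IMR08}}]\label{thm:random}
If $np-\log n\to\infty$, then $G(n,p)$ is good with probability $1-o(1)$.
\end{theorem}

Like the original proof, ours uses the theorem of Erd\H{o}s and R\'enyi
\cite{ER66} (see also \cite[Chapter~4]{JLR00}): {\em if $n$ is even and
$np-\log n\to\infty$, then $G(n,p)$ has a perfect matching with probability
$1-o(1)$.} Say that a vertex is {\em paired} in a cover if its component is a
single edge.

\begin{lemma}\label{lem:covers}
If $G$ has covers $H_1,H_2$ such that every vertex is paired in at least one
of them, then $G$ is good.
\end{lemma}

\begin{proof}
Let the scheduler be $b$-fair and put $L=b(n-1)+1$. Wait until all vertices
have had a turn, and consider two consecutive windows of $L$ steps. Whatever
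the past, with probability at least $n^{-2L}$ all games in the first window
are played in $H_1$ and all games in the second in $H_2$.

Suppose this happens. An edge that is a component of $H_i$ is played at least
twice in window $i$, and no other game in that window touches its ends. So
every vertex paired in $H_i$ ends window $i$ with label 0. The vertices not
paired in $H_2$ therefore start the second window at 0. They play only one
another during it, and stay 0. Thus the system reaches $\zero$. The
probability of avoiding $\zero$ for $t$ such pairs of windows is at most
$(1-n^{-2L})^t$, which tends to 0. \qed
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:random}.}
For even $n$, take $H_1=H_2$ to be a perfect matching. For odd $n$, fix two
vertices $u,v$ in advance. Both $G-u$ and $G-v$ are distributed as $G(n-1,p)$,
and $(n-1)p-\log(n-1)\to\infty$. The degrees of $u$ and $v$ are binomial with
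mean tending to infinity. So with probability $1-o(1)$ the two graphs have
perfect matchings $M_u,M_v$, and both degrees are at least seven.

The neighbors of $u$ then meet at least four edges of $M_u$. Join $u$ to one
that avoids $v$. This turns $M_u$ into a cover $H_1$ whose unpaired vertices
form a set $S$ of size three with $v\notin S$. Likewise the neighbors of $v$
meet at least four edges of $M_v$, and one of these avoids $S$. Joining $v$ to
it turns $M_v$ into a cover $H_2$ in which all of $S$ is paired.
Lemma~\ref{lem:covers} applies. \qed

\section{Discussion and Conclusions}

The proof of the main theorem shows what each of its hypotheses is for.
\begin{enumerate}
\item {\bf No isolated vertices.} This lets us cover the graph by disjoint
stars.
\item {\bf Random partners.} This lets each center follow its rule with
positive probability. Any fixed positive probabilities on the neighbors would
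serve equally well.
\item {\bf A fixed order.} This gives each leaf a fixed successor, so that
persistent defection must travel to the last leaf and be handed to the center
just before its turn.
\end{enumerate}

Our arguments concern convergence and give no useful bound on its speed. They
also leave untouched the question in \cite{IMR08} of describing all graphs
that self-stabilize under every 1-fair edge-scheduler.

\begin{thebibliography}{DGG+02}

\bibitem[DGG+02]{DGG02}
M.~Dyer, L.~A. Goldberg, C.~Greenhill, G.~Istrate, and M.~Jerrum.
Convergence of the iterated prisoner's dilemma game.
{\em Combinatorics, Probability and Computing}, 11:135--147, 2002.

\bibitem[DIM95]{DIM95}
S.~Dolev, A.~Israeli, and S.~Moran.
Analyzing expected time by scheduler-luck games.
{\em IEEE Transactions on Software Engineering}, 21:429--439, 1995.

\bibitem[ER66]{ER66}
P.~Erd\H{o}s and A.~R\'enyi.
On the existence of a factor of degree one of a connected random graph.
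{\em Acta Mathematica Academiae Scientiarum Hungaricae}, 17:359--368, 1966.

\bibitem[IMR08]{IMR08}
G.~Istrate, M.~V. Marathe, and S.~S. Ravi.
Adversarial scheduling in evolutionary game dynamics.
arXiv:0812.1194, 2008.

\bibitem[IMR12]{IMR12}
G.~Istrate, M.~V. Marathe, and S.~S. Ravi.
Adversarial scheduling in discrete models of social dynamics.
{\em Mathematical Structures in Computer Science}, 22, 2012.

\bibitem[J{\L}R00]{JLR00}
S.~Janson, T.~{\L}uczak, and A.~Ruci\'nski.
{\em Random Graphs}. Wiley, 2000.

\bibitem[Kit95]{Kit95}
J.~E. Kittock.
Emergent conventions and the structure of multi-agent systems.
In L.~Nadel and D.~Stein, editors, {\em 1993 Lectures in Complex Systems}.
Addison-Wesley, 1995.

\bibitem[MR07]{MR07}
E.~Mossel and S.~Roch.
Slow emergence of cooperation for win-stay lose-shift on trees.
{\em Machine Learning}, 67:7--22, 2007. arXiv:math/0509576.

\end{thebibliography}

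\end{document}
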